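# A LINE SEARCH FILTER SEQUENTIAL CUBIC REGULARIZATION ALGORITHM WITH OPTIMAL COMPLEXITY FOR REGULAR EQUALITY CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case complexity of a family of line search filter algorithms for nonconvex equality constrained optimization. Each iteration solves at most one cubic subproblem, and no penalty function is used. We assume a bounded objective, bounded derivatives, Lipschitz Hessians, a uniformly full-rank Jacobian at nearly feasible points, and successful restoration. For a switching exponent $\psi\ge1$ and a filter margin $\omega$ satisfying two monotonicity conditions, an approximate second order point is found within a constant times
$$\epsilon^{-3\psi/2}\Big(1+\int_\epsilon^1\frac{dh}{\omega(h)}\Big)$$
iterations. Examples in three variables attain this bound. Thus the usual linear margin costs exactly a logarithmic factor, whereas $\psi=1$ with a square root margin gives the optimal order $\epsilon^{-3/2}$. For that choice, the whole sequence converges Q-quadratically if one limit point satisfies the second order sufficient conditions. Without second order corrections, at least order $\epsilon^{-2}$ iterations can be needed.

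**Keywords.** Cubic regularization; Line search filter; Nonlinear constrained optimization; Second order correction; Worst-case complexity.

**2020 MSC.** 49M37, 65K05, 90C30, 90C60.

## 1. Introduction

Cubic regularization finds a point with gradient norm at most $\epsilon$ in $O(\epsilon^{-3/2})$ evaluations [1–3]. This order is optimal for unconstrained problems with Lipschitz Hessians [4]. It has been carried over to equality constraints by two-phase methods [5, 6] and by Riemannian methods with feasible iterates [7]. The best single-phase result we know is due to Dimou and O'Neill [8]. Using an $\ell_1$ penalty function and full-rank Jacobians at all iterates, they obtain $O(\max\{\epsilon_g^{-3/2},\epsilon_H^{-3},\epsilon_c^{-1}\})$ iterations for gradient, curvature and feasibility tolerances $\epsilon_g,\epsilon_H,\epsilon_c$.

Filter methods [9–12] dispense with penalty functions and allow the objective to rise when feasibility improves. Pei et al. [13] combined a line search filter with cubic regularization, so that a rejected step is shortened without solving another subproblem. Gao [14] added second order corrections and studied superlinear convergence, assuming convergent iterates and positive semidefinite reduced Hessians. These analyses are asymptotic. They leave open whether the main guarantee of cubic regularization survives the filter and the line search. We know of no filter method for which the optimal order has been established.

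We settle this question for a variant of the algorithm in [14]. The answer depends on the exponent $\psi$ in the switching condition, and on the margin $\omega(h)$ by which a point must undercut the objective value of a filter entry with infeasibility $h$. Under the assumptions in the abstract, Theorems 3.7 and 5.2 give matching upper and lower bounds. Three cases are listed below.

| $\psi$ | $\omega(h)$ | Worst-case number of iterations |
|---|---|---|
| $2$ | $\gamma_f h$ | $\Theta(\epsilon^{-3}\log(1/\epsilon))$ |
| $1$ | $\gamma_f h$ | $\Theta(\epsilon^{-3/2}\log(1/\epsilon))$ |
| $1$ | $\gamma_f\sqrt h$ | $\Theta(\epsilon^{-3/2})$ |

Within the family, the optimal order holds if and only if $\psi=1$ and $\int_0^1dh/\omega(h)<\infty$. The upper bound allows indefinite Hessians, rank deficiency away from feasibility, and arbitrary regularization parameters in a fixed positive interval. In particular, these parameters need never reach the Lipschitz constant. We also show that the correction step, which [14] introduces for local reasons, is necessary for the optimal global bound.

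Two of our tools have earlier sources. Measuring progress by the area added to a filter is an established idea; see [15]. We weight that area so that it controls the total increase of the objective. Slow examples built by Hermite interpolation go back to [16]. Ours exploit the filter at many levels of infeasibility in one run.

Section 2 describes the algorithm, and Section 3 proves the upper bound. Section 4 treats local convergence, Section 5 gives the lower bounds, and Section 6 concludes.

**Notation.** Norms are Euclidean. For an $m\times n$ matrix $A$ with $m<n$, $\varsigma(A)$ is the smallest of its $m$ singular values, and $A^+=A^T(AA^T)^{-1}$ if $\varsigma(A)>0$. A subscript $k$ denotes evaluation at $x_k$. Constants in $O(\cdot)$ are independent of $k$, $\epsilon$ and the step size.

## 2. Development of the Algorithm

We study
$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)=0, \tag{2.1}$$
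where $c:\mathbb R^n\to\mathbb R^m$ and $m<n$. Let $g=\nabla f$, let $A$ be the Jacobian of $c$, and put
$$\mathscr L(x,\lambda)=f(x)-\lambda^Tc(x),\qquad h(x)=\|c(x)\|,\qquad \chi(x)=\min_\lambda\|g(x)-A(x)^T\lambda\|.$$
Where $A$ has full row rank, define
$$\lambda(x)=(A^+)^Tg,\qquad H=\nabla^2_{xx}\mathscr L(x,\lambda(x)),\qquad P=I-A^+A,\qquad W=PHP.$$
Such a point is called *$\epsilon$-critical* if
$$h(x)\le\epsilon^{3/2},\qquad \chi(x)\le\epsilon,\qquad W(x)\succeq-\sqrt\epsilon\, I. \tag{2.2}$$

As in [14], the normal step is $n_k=-A_k^+c_k$. The tangential step $t_k$ is a global solution of
$$\underset{A_kt=0}{\text{minimize}}\quad (g_k+H_kn_k)^Tt+\tfrac12t^TH_kt+\tfrac13\sigma_k\|t\|^3, \tag{2.3}$$
and $d_k=n_k+t_k$. By the characterization of global minimizers in [2, Theorem 3.1],
$$P_k(g_k+H_kd_k)=-\sigma_k\|t_k\|t_k,\qquad W_k\succeq-\sigma_k\|t_k\|I. \tag{2.4}$$

For $\alpha\in(0,1]$, the trial step, its second order correction and the trial point are
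$$s=n_k+\alpha t_k,\qquad w=-A_k^+c(x_k+s),\qquad x_k(\alpha)=x_k+s+w. \tag{2.5}$$
We write $\ell=\alpha\|t_k\|$, so that $\|s\|^2=\|n_k\|^2+\ell^2$. The predicted reduction is
$$p_k(\alpha)=-g_k^Ts-\tfrac12s^TH_ks-\tfrac13\sigma_k\|s\|^3.$$
The switching condition has the form used in [10]:
$$p_k(\alpha)>\kappa h_k^\psi. \tag{2.6}$$
When it holds, we require
$$f(x_k(\alpha))\le f_k-\mu p_k(\alpha). \tag{2.7}$$

A *margin* is a function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(h)$ and $h/\omega(h)$ are both nondecreasing. The usual choice is $\omega(h)=\gamma_fh$ with $\gamma_f>0$. The filter $\mathscr F_k$ is a set of forbidden pairs $(h,f)$, enlarged by blocks
$$\mathscr G_k=\{(h,f):h\ge(1-\gamma)h_k,\ f\ge f_k-\omega(h_k)\}.$$
A point $x$ *avoids* a set if $(h(x),f(x))$ lies outside it.

**Algorithm 1.**

0. *Initialization.* Choose $x_0$, a margin $\omega$, and constants $h_{\max}>h(x_0)$, $0<\sigma_{\min}\le\sigma_{\max}$, $\beta,\kappa>0$, $\gamma,\mu\in(0,1)$, $\psi\ge1$, $0<\tau_1\le\tau_2<1$. Set $\mathscr F_0=\{(h,f):h\ge h_{\max}\}$ and $k=0$.
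1. Choose $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$, and then evaluate the derivatives at $x_k$. If $\varsigma(A_k)\le\beta h_k$, go to Step 4.
2. Compute $n_k$ and $t_k$. Stop if $d_k=0$. Set $\alpha=1$.
3. *Line search.*
   - 3.1. If (2.6) and (2.7) hold and $x_k(\alpha)$ avoids $\mathscr F_k$, set $x_{k+1}=x_k(\alpha)$, $\mathscr F_{k+1}=\mathscr F_k$, and go to Step 5.
   - 3.2. If (2.6) fails and $x_k(\alpha)$ avoids $\mathscr F_k\cup\mathscr G_k$, set $x_{k+1}=x_k(\alpha)$, $\mathscr F_{k+1}=\mathscr F_k\cup\mathscr G_k$, and go to Step 5.
   - 3.3. If $\ell\le\|n_k\|$, go to Step 4. Otherwise replace $\alpha$ by a number in $[\tau_1\alpha,\tau_2\alpha]$ and return to Step 3.1.
4. *Restoration.* Set $\mathscr F_{k+1}=\mathscr F_k\cup\mathscr G_k$.
   - 4.1. From $x_k$, take Gauss–Newton steps $x\leftarrow x-A(x)^+c(x)$ as long as they are defined and each at least halves $h$. Once $x$ avoids $\mathscr F_{k+1}$, set $x_{k+1}=x$ and go to Step 5.
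   - 4.2. If this fails, use any feasibility method to find a point $x_{k+1}$ that avoids $\mathscr F_{k+1}$.
5. Increase $k$ by one and go to Step 1.

An iteration is *compatible* if it reaches Step 2. It is an *$f$-iteration* if it ends through Step 3.1. The set of all other iterations, which add a block, is denoted by $\mathscr A$.

Algorithm 1 is not identical to the method of [14]. It uses exact Hessians, shortens only the tangential step, and recomputes the correction at each trial. Its switching test and restoration triggers are simpler, and its restoration begins with Gauss–Newton steps.

## 3. Worst-Case Complexity

**Assumptions A.** All points at which Algorithm 1 evaluates $f$ or $c$ lie in a convex set $X$. Let $X'=\{x:\operatorname{dist}(x,X)<1\}$.

- (A1) On $X'$, the function $f$ and the first and second derivatives of $f$ and $c$ are bounded, and the second derivatives are Lipschitz continuous.
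- (A2) There are $\bar h,M_A>0$ such that $\varsigma(A(x))\ge M_A$ whenever $x\in X'$ and $h(x)\le\bar h$.
- (A3) Step 4.2 succeeds whenever it is called.

These assumptions hold throughout Sections 3 and 4. In this section, constants depend only on the bounds in Assumptions A and the parameters of the algorithm. Put
$$\Delta=\sup_Xf-\inf_Xf,\qquad a=\frac{\sigma_{\min}}{12},\qquad J(\epsilon)=1+\int_\epsilon^1\frac{dh}{\omega(h)}.$$
By construction, $x_k$ avoids $\mathscr F_k$. In particular, $h_k<h_{\max}$.

**Lemma 3.1.** *There is $K\ge1$ such that every trial in a compatible iteration satisfies $\|n_k\|\le Kh_k$, $\|t_k\|\le K$, $\|w\|\le K\|s\|^2$, and*
$$p_k(\alpha)\ge\tfrac\alpha2\big(t_k^TH_kt_k+\sigma_k\|t_k\|^3\big)+2a\ell^2\|t_k\|-Kh_k\ge2a\ell^2\|t_k\|-Kh_k, \tag{3.1}$$
$$h(x_k(\alpha))\le K\|s\|^3,\qquad f(x_k(\alpha))\le f_k-p_k(\alpha)+K\|s\|^3. \tag{3.2}$$

*Proof.* Compatibility and (A2) give $\varsigma(A_k)\ge\min\{M_A,\beta\bar h\}$. Thus $A_k^+$, $\lambda_k$ and $H_k$ are bounded, and $n_k=O(h_k)$. By (2.4), $\sigma_k\|t_k\|^2\le\|g_k+H_kn_k\|+\|H_k\|\|t_k\|$, so $t_k$ is bounded.

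Let $Q=t_k^TH_kt_k+\sigma_k\|t_k\|^3$. From (2.4), $Q\ge0$ and $(g_k+H_kn_k)^Tt_k=-Q$. Hence
$$p_k(\alpha)=\Big(\alpha-\frac{\alpha^2}2\Big)Q+\Big(\frac{\alpha^2}2-\frac{\alpha^3}3\Big)\sigma_k\|t_k\|^3-g_k^Tn_k-\frac12n_k^TH_kn_k-\frac{\sigma_k}3(\|s\|^3-\ell^3).$$
The last three terms are $O(h_k)$, which proves (3.1).

Since $c_k+A_ks=0$, both $c(x_k+s)$ and $w$ are $O(\|s\|^2)$. Therefore
$$c(x_k(\alpha))=c(x_k+s)+A_kw+O\big((\|s\|+\|w\|)\|w\|\big)=O(\|s\|^3).$$
The vector $\nabla_x\mathscr L(x_k,\lambda_k)=P_kg_k$ is orthogonal to $w$. Taylor expansion and $c_k+A_ks=0$ now give
$$\mathscr L(x_k(\alpha),\lambda_k)=f_k+g_k^Ts+\tfrac12s^TH_ks+O(\|s\|^3).$$
Adding $\lambda_k^Tc(x_k(\alpha))=O(\|s\|^3)$ completes the proof. □

**Lemma 3.2.** *In a compatible iteration, $\chi(x_k(1))=O(\|d_k\|^2)$. Moreover, there is $\zeta_0\in(0,1]$ such that $x_k(1)$ is $\epsilon$-critical whenever $0<\epsilon\le1$ and $\|d_k\|\le\zeta_0\sqrt\epsilon$.*

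*Proof.* Put $y=(A_k^+)^TH_kd_k=O(\|d_k\|)$. By (2.4),
$$g_k+H_kd_k-A_k^T(\lambda_k+y)=-\sigma_k\|t_k\|t_k.$$
As $x_k(1)=x_k+d_k+O(\|d_k\|^2)$, it follows that $\nabla_x\mathscr L(x_k(1),\lambda_k+y)=O(\|d_k\|^2)$.

On a ball of fixed radius about $x_k$, $\varsigma(A)$ is bounded away from zero and $W$ is Lipschitz, with uniform constants. For small $d_k$, (2.4) therefore gives $W(x_k(1))\succeq-O(\|d_k\|)I$. The bound on $h$ follows from (3.2). □

The next two lemmas bound the total amount by which the objective can rise.

**Lemma 3.3.** *There are $K_1,\hat h>0$ such that $f_{k+1}\le f_k+K_1h_k$ for all $k\in\mathscr A$, and Step 4.2 is called only if $h_k>\hat h$.*

*Proof.* If Step 3.2 accepts a trial, then $p_k(\alpha)\le\kappa h_k^\psi=O(h_k)$. By (3.1), $\ell^3\le\ell^2\|t_k\|=O(h_k)$ and $-p_k(\alpha)\le Kh_k$. Thus $\|s\|^3=O(h_k)$, and (3.2) gives the bound.

By (A1) and (A2), a Gauss–Newton step from a point with small infeasibility $h$ has length at most $h/M_A$ and leaves infeasibility $O(h^2)$. So there is $\hat h>0$ such that, starting from any $x\in X$ with $h(x)\le\hat h$, every step at least halves $h$ and the total displacement is at most $2h(x)/M_A<1$. A restoration with $h_k\le\hat h$ therefore uses only Step 4.1 and changes $f$ by $O(h_k)$. If $h_k>\hat h$, then $f_{k+1}-f_k\le\Delta\le\Delta h_k/\hat h$. □

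**Lemma 3.4.** *For $0<\eta\le h_{\max}$,*
$$\gamma\sum_{k\in\mathscr A,\ h_k\ge\eta}h_k\le h_{\max}+\Delta\int_{(1-\gamma)\eta}^{h_{\max}}\frac{dh}{\omega(h)}. \tag{3.3}$$

*Proof.* For each index in the sum, let
$$R_k=\{(h,f):(1-\gamma)h_k\le h\le h_k,\ f_k-\omega(h)\le f\le f_k\}.$$
Monotonicity of $\omega$ gives $R_k\subset\mathscr G_k\subset\mathscr F_{k+1}$. The set $\mathscr F_k$ is closed under increasing either coordinate and does not contain $(h_k,f_k)$, so it does not meet $R_k$. Hence the sets $R_k$ are pairwise disjoint.

With respect to the measure $dh\,df/\omega(h)$, the set $R_k$ has measure exactly $\gamma h_k$. All these sets lie in
$$\{(h,f):(1-\gamma)\eta\le h\le h_{\max},\ \inf\nolimits_Xf-\omega(h)\le f\le\sup\nolimits_Xf\},$$
whose measure is at most the right side of (3.3). □

Fix $\epsilon\in(0,1]$ and put $\delta=\zeta_0\sqrt\epsilon$. Let $k_\epsilon$ be the first compatible iteration with $\|d_k\|\le\delta$, or $\infty$ if there is none. We show next that the filter stays away from the axis $h=0$ until then.

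**Lemma 3.5.** *There are $\xi,\zeta_1>0$, independent of $\epsilon$, with the following properties. Every iteration $k<k_\epsilon$ terminates, and*
$$\mathscr F_{k+1}\subset\{(h,f):h\ge\theta\},\qquad\theta:=(1-\gamma)\xi\delta^3. \tag{3.4}$$
*If in addition $h_k\le\xi\delta^3$, then $k$ is an $f$-iteration, and its accepted step size $\alpha$ satisfies*
$$f_k-f_{k+1}\ge\zeta_1\delta^3/\alpha. \tag{3.5}$$

*Proof.* Let $K'=K+\kappa h_{\max}^{\psi-1}$ and $\nu=((1-\gamma)\xi/(4K))^{1/3}$. Since $\nu$ is proportional to $\xi^{1/3}$, we can fix $\xi<\min\{1,h_{\max},\bar h,M_A/\beta\}$ so small that
$$K\xi\le\tau_1\nu,\qquad K'\xi\le\frac a2\tau_1^2\nu^2,\qquad \nu\le\frac12\min\Big\{1,\frac{(1-\mu)a}{3K}\Big\}. \tag{3.6}$$
The inclusion in (3.4) holds for $\mathscr F_0$. Assume it holds for $\mathscr F_k$.

Suppose that $h_k>\xi\delta^3$. Adding $\mathscr G_k$ preserves the inclusion. The line search, if performed, is finite because $n_k\ne0$. Step 4.1 is finite because any point with $h<\theta$ is acceptable, and (A3) covers Step 4.2.

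Now suppose that $h_k\le\xi\delta^3$. The iteration is compatible, $\|n_k\|\le\tau_1\nu\delta$, and $\|t_k\|\ge\delta/2\ge\nu\delta$. For any trial with $\ell\ge\tau_1\nu\delta$, (3.6) gives $a\ell^2\|t_k\|\ge K'h_k$. By (3.1),
$$p_k(\alpha)\ge a\ell^2\|t_k\|+\kappa h_k^\psi,$$
so (2.6) holds. If also $\ell\le\nu\delta$, then $\|s\|^3\le3\ell^3$, and
$$K\|s\|^3\le3K\nu^3\delta^3<\theta,\qquad K\|s\|^3\le(1-\mu)a\ell^2\|t_k\|\le(1-\mu)p_k(\alpha).$$
By (3.2), such a trial is accepted in Step 3.1.

A rejected trial with $\ell>\nu\delta$ does not trigger restoration, and backtracking cannot jump over the interval $[\tau_1\nu\delta,\nu\delta]$. So the iteration ends in Step 3.1 with $\ell\ge\tau_1\nu\delta$, and
$$f_k-f_{k+1}\ge\mu a\ell^3/\alpha\ge\mu a(\tau_1\nu)^3\delta^3/\alpha.\qquad\square$$

Define $v_k=f_k-f_{k+1}$ for an $f$-iteration and $v_k=h_k$ for $k\in\mathscr A$. Lemma 3.5, (2.6) and (2.7) give a constant $\zeta_2>0$ such that
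$$v_k\ge\zeta_2\delta^{3\psi}\qquad(k<k_\epsilon). \tag{3.7}$$

**Lemma 3.6.** *If $\psi=1$, iteration $k<k_\epsilon$ uses $O(v_k/\delta^3)$ evaluations of $f$, $c$ and their derivatives outside Step 4.2.*

*Proof.* By (3.4), Step 4.1 takes $O(1+\log(h_k/\theta))=O(h_k/\delta^3)$ steps. The line search makes $O(1/\alpha)$ trials, where $\alpha$ is the last step size tried. By (3.5) and (3.7), only the case $h_k>\xi\delta^3$, $\alpha<1$ remains.

In this case, any trial with $K\|s\|^3<\min\{\theta,(1-\mu)\kappa\xi\delta^3\}$ is accepted. Indeed, it avoids $\mathscr F_k\cup\mathscr G_k$, and by (3.2) it satisfies (2.7) if it satisfies (2.6). The penultimate trial was rejected, and its tangential part was longer than $n_k$. The last trial therefore has $\ell$ at least a constant times $\delta$, so
$$1/\alpha=\ell^2\|t_k\|/\ell^3=O(\ell^2\|t_k\|/\delta^3).$$
If the last trial is accepted, then $2a\ell^2\|t_k\|\le p_k(\alpha)+Kh_k=O(v_k)$, whether or not (2.6) holds. If it is rejected, then $\ell\le\|n_k\|\le Kh_k$, and again $\ell^2\|t_k\|=O(v_k)$. □

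**Theorem 3.7.** *Let Assumptions A hold. For every margin $\omega$, every $\psi\ge1$, every choice of $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$ and every $\epsilon\in(0,1]$, Algorithm 1 produces an $\epsilon$-critical trial point $x_k(1)$ within*
$$O\big(\epsilon^{-3\psi/2}J(\epsilon)\big)$$
*iterations. If $\psi=1$, the same bound holds for all evaluations outside Step 4.2. The number of calls to Step 4.2 is bounded independently of $\epsilon$.*

*Proof.* A margin satisfies $\omega(h)\ge\omega(1)\min\{h,1\}$, and $\theta$ is a constant multiple of $\epsilon^{3/2}$. Since $h/\omega(h)$ is nondecreasing,
$$\int_{\epsilon^{3/2}}^\epsilon\frac{dh}{\omega(h)}\le\frac{\epsilon\log(1/\epsilon)}{2\omega(\epsilon)}\le\frac12\int_\epsilon^1\frac{dh}{\omega(h)}.$$
Together these facts give $\int_\theta^{h_{\max}}dh/\omega(h)=O(J(\epsilon))$.

Let $\bar k\le k_\epsilon$ be finite. Lemmas 3.4 and 3.5 yield
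$$\Sigma:=\sum_{k<\bar k,\ k\in\mathscr A}h_k=O(J(\epsilon)).$$
By Lemma 3.3, the reductions in the $f$-iterations before $\bar k$ add up to at most $\Delta+K_1\Sigma$. Hence $\sum_{k<\bar k}v_k=O(J(\epsilon))$. Now (3.7) bounds $k_\epsilon$, and Lemma 3.2 applies at that iteration. Lemma 3.6 bounds the evaluations. The last assertion follows from Lemma 3.3 and (3.3) with $\eta=\min\{\hat h,h_{\max}\}$. □

**Corollary 3.8.** *Let Assumptions A hold, $\psi=1$ and $\int_0^1dh/\omega(h)<\infty$. For $\epsilon_g,\epsilon_H,\epsilon_c\in(0,1/4]$, Algorithm 1 followed by Gauss–Newton steps finds a point with $\chi\le\epsilon_g$, $W\succeq-\epsilon_HI$ and $h\le\epsilon_c$ using*
$$O\big(\max\{\epsilon_g^{-3/2},\epsilon_H^{-3}\}+\log\log(1/\epsilon_c)\big)$$
*evaluations, apart from a bounded number of calls to Step 4.2.*

*Proof.* Apply Theorem 3.7 with $\epsilon$ a sufficiently small constant times $\min\{\epsilon_g,\epsilon_H^2\}$. As in Lemma 3.3, Gauss–Newton steps from the resulting point reduce $h$ quadratically and move it by $O(\epsilon^{3/2})$ in total. Both $\chi$ and $W$ are uniformly Lipschitz there. □

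The $\log\log$ term comes only from this final refinement, which could also be appended to other methods.

## 4. Local Convergence Rate

A wider margin forbids more points, so we must check that it still permits fast local convergence. Convergence of the iterates is a hypothesis in [12, 14]. Here it is part of the conclusion.

**Theorem 4.1.** *Let Assumptions A hold, $\psi=1$ and $\int_0^1dh/\omega(h)<\infty$. If Algorithm 1 does not stop, then $\sum_kh_k<\infty$ and $f_k$ converges. Suppose also that some limit point $x_*$ has $\chi(x_*)=0$ and that $H(x_*)$ is positive definite on the null space of $A(x_*)$. Then $x_{k+1}=x_k(1)$ for all large $k$, and $x_k\to x_*$ Q-quadratically.*

*Proof.* Every index is smaller than $k_\epsilon$ for some $\epsilon$. By Lemma 3.5,
$$\theta_k:=\min\{h:(h,f)\in\mathscr F_k\}>0$$
for all $k$. Letting $\eta\to0$ in (3.3) gives $\sum_{k\in\mathscr A}h_k<\infty$. By Lemma 3.3 and (A1), the sequence $f_k$ has finite total variation. Each $f$-iteration reduces $f$ by at least $\mu\kappa h_k$, which proves the first assertion.

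Put $e_k=\|x_k-x_*\|$. Near $x_*$, iterations are compatible and $t_k^TH_kt_k\ge2r\|t_k\|^2$ for some $r>0$. Thus (2.4) gives $d_k=O(e_k)$. Every trial point is within $O(e_k)$ of $x_k$, and so is every restoration point, by the proof of Lemma 3.3. Hence $e_{k+1}\le Ce_k$ near $x_*$, for some $C>1$.

All limit points are feasible and have objective value $f(x_*)$, while $x_*$ is a strict local minimizer. For small $\varrho>0$, only finitely many iterates can therefore satisfy $\varrho\le e_k\le C\varrho$. So the iterates eventually remain within $\varrho$ of $x_*$, which shows that $x_k\to x_*$.

The KKT matrix at $x_*$ is nonsingular, so $\|x-x_*\|=O(\chi(x)+h(x))$ nearby. Lemmas 3.1 and 3.2 give
$$\|x_k(1)-x_*\|=O(\|d_k\|^2),\qquad e_k=\|d_k\|+O(\|d_k\|^2),\qquad p_k(\alpha)\ge r\ell\|t_k\|-Kh_k. \tag{4.1}$$
In particular, $r\|d_k\|^2\le p_k(1)+O(h_k)$.

Let $k$ be large and consider $\alpha=1$. If (2.6) holds, then $\|d_k\|^2=O(p_k(1))$, and (3.2) gives (2.7). If (2.6) fails, then $\|d_k\|^2=O(h_k)$, so $K\|d_k\|^3<(1-\gamma)h_k$. In both cases the unit step is accepted provided that
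$$K\|d_k\|^3<\theta_k. \tag{4.2}$$
Then $\|d_{k+1}\|\le\|d_k\|$ by (4.1), and (4.2) also holds at $k+1$. It remains to show that (4.2) holds for arbitrarily large indices.

This is clear if $\theta_k$ is eventually constant. Otherwise, take a large $k\in\mathscr A$ with $\theta_{k+1}=(1-\gamma)h_k<\theta_k$. Suppose that $\|d_k\|\ge h_k^{2/5}$, so that $\|t_k\|\ge\bar\ell:=h_k^{2/5}/2$. Every trial with $\ell\ge\tau_1\bar\ell$ has $\ell>\|n_k\|$ and, by (4.1), satisfies (2.6). If also $\ell\le\bar\ell$, then $\|s\|^3=O(h_k^{6/5})$, so the trial avoids $\mathscr F_k$ and satisfies (2.7). This makes $k$ an $f$-iteration, a contradiction.

Thus $\|d_k\|<h_k^{2/5}$. Since $\|d_{k+1}\|=O(\|d_k\|)$, we obtain $K\|d_{k+1}\|^3=O(h_k^{6/5})<\theta_{k+1}$, as required. The quadratic rate follows from (4.1). □

## 5. Sharpness of the Bounds

Write $x=(u,z)\in\mathbb R\times\mathbb C\cong\mathbb R^3$, and consider the two real constraints
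$$c(u,z)=e^{-\mathrm iu}z-1. \tag{5.1}$$
The feasible set is a helix, and $\varsigma(A)\ge1$ everywhere. Our objectives will be the sum of a function $\varphi(u)$ and a fixed linear function of $c$.

Suppose that $\varphi,\varphi',\varphi''$ and the Lipschitz constant of $\varphi''$ are bounded independently of $\epsilon$. The iterates have $|z|<1+h_{\max}$, and all steps from them are uniformly bounded. Step 4.2 can simply replace $z$ by $e^{\mathrm iu}$. Assumptions A then hold on a fixed cylinder, with constants independent of $\epsilon$.

The isometries $(u,z)\mapsto(u+\vartheta,e^{\mathrm i\vartheta}z)$ preserve $c$. In examining one iteration, we may therefore take $x_k=(0,z)$ with $z=1+c_k$. At this point,
$$Dc[(\dot u,\dot z)]=\dot z-\mathrm iz\dot u,\qquad D^2c[(\dot u,\dot z),(\dot u',\dot z')]=-z\dot u\dot u'-\mathrm i(\dot u\dot z'+\dot u'\dot z). \tag{5.2}$$
The null space of $A_k$ is spanned by $\mathbf e=(1,\mathrm iz)$. Adding a linear function of $c$ to $f$ shifts the multiplier and leaves $H_k$ unchanged. With $\mathbf e_u=(1,0)$, we thus have
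$$\mathbf e^Tg_k=\varphi'(u_k),\qquad H_k=\varphi''(u_k)\mathbf e_u\mathbf e_u^T+\varphi'(u_k)S, \tag{5.3}$$
where $S$ is a bounded matrix depending only on $x_k$.

Fix $B\ge2$ with $(1-\gamma)B^3>3$, and let
$$f=\varphi(u)-\Lambda\operatorname{Im}c,\qquad\Lambda=4B^3(2\sigma_{\max}+1).$$
We say that $x$ has *scale* $\rho$ if $|c(x)-\mathrm i\rho^3/2|\le\rho^3/4$. Then $\rho^3/4\le\operatorname{Im}c(x)\le h(x)\le3\rho^3/4$. By the choice of $B$, a point of scale $\rho$ avoids every block generated at a scale of at least $B\rho$.

**Lemma 5.1.** *There is $\bar\rho\in(0,1]$, depending only on the parameters of the algorithm, with the following property. Let $x_k$ have scale $\rho'$, let $\sigma_k$ be given, and choose*
$$\rho\in\{\rho'/B,\ \rho',\ B\rho'\},\qquad p\in\{0,\ 2\kappa(\rho')^{3\psi}\},$$
*where $\rho,\rho'\le\bar\rho$. Then there are values $\varphi'(u_k)=O(\rho^2)$ and $\varphi''(u_k)=O(\rho)$ for which the iteration is compatible, $p_k(1)=p$ and $\chi(x_k)\ge\rho^2/2$. Moreover, $x_k(1)$ has scale $\rho$, avoids $\mathscr F_0$, and has first coordinate in $[u_k+\rho/2,u_k+2\rho]$.*

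*Proof.* Take $\bar\rho^3\le\min\{1/\beta,h_{\max}\}$, which ensures compatibility. We aim for $t_k=\rho\mathbf e$. Let $d=n_k+\rho\mathbf e=\rho(1,\mathrm i)+O(\rho^3)$, and let $d_u$ be its first coordinate. Write $\varphi'(u_k)=\rho^2Y_1$ and $\varphi''(u_k)=\rho Y_2$. By (5.3), stationarity in (2.3) and the requirement $p_k(1)=p$ read
$$\rho^2Y_1(1+\mathbf e^TSd)+\rho Y_2d_u=-\sigma_k\rho^2\|\mathbf e\|^3,$$
$$-\rho^2Y_1\big(d_u+\tfrac12d^TSd\big)-\tfrac12\rho Y_2d_u^2=p+\Lambda\operatorname{Im}c_k+\tfrac13\sigma_k\|d\|^3.$$

Put $\hat\sigma=2^{3/2}\sigma_k$ and $R=(p+\Lambda\operatorname{Im}c_k)/\rho^3$. Then $R$ is bounded and $R\ge2\sigma_{\max}+1$. After division by $\rho^2$ and $\rho^3$, the two equations are an $O(\rho)$ perturbation of the nonsingular linear system
$$Y_1+Y_2=-\hat\sigma,\qquad-Y_1-Y_2/2=R+\hat\sigma/3.$$
For small $\bar\rho$, they have a bounded solution with $Y_2=2R-4\hat\sigma/3+O(\rho)\ge1$ and $Y_1\le-1$. Thus $\mathbf e^TH_k\mathbf e>0$, and $\rho\mathbf e$ is the unique solution of (2.3). Also $\chi(x_k)=\rho^2|Y_1|/\|\mathbf e\|\ge\rho^2/2$.

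From (5.2), $c(x_k+d)=\rho^2/2+O(\rho^3)$. At $z=1$, the vector $(0,1)$ is orthogonal to $\mathbf e$ and is mapped to $1$ by $Dc$. Hence $w=(0,-\rho^2/2)+O(\rho^3)$, and
$$c(x_k(1))=D^2c[d,w]+O(\rho^4)=\mathrm i\rho^3/2+O(\rho^4).$$
The remaining claims follow for small $\bar\rho$. □

**Theorem 5.2.** *Fix the parameters of Algorithm 1 and any deterministic rule that selects $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$ before the derivatives at $x_k$ are evaluated. There is $\zeta>0$ such that, for every sufficiently small $\epsilon$, some problem with $n=3$, $m=2$ and some starting point give*
$$x_{k+1}=x_k(1)\quad\text{and}\quad\chi(x_k)>\epsilon\qquad\text{for all }k\le\zeta\epsilon^{-3\psi/2}J(\epsilon).$$
*These problems satisfy Assumptions A with constants independent of $\epsilon$.*

*Proof.* Let $\rho_j=2B^j\sqrt\epsilon$ and $b_j=2\kappa\rho_j^{3\psi}$. Let $q\ge1$ be the largest index with $\rho_q\le\bar\rho$. A point of scale $\rho_j$ is said to be at *level* $j$. We start at level $0$ with $f_0=0$.

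We prescribe the run one iteration at a time, taking the derivatives from Lemma 5.1 and choosing the next objective value directly. There are three moves:

- A *slow move* stays at level $0$, has $p=b_0$, and lowers $f$ by $b_0$.
- An *up move* goes from level $j$ to $j+1$, has $p=b_j$, and lowers $f$ by $b_j$.
- A *down move* goes from level $j$ to $j-1$ and has $p=0$.

The first two satisfy (2.6) and (2.7). A down move violates (2.6) and adds a block of level $j\ge1$.

An *excursion of height $l$* starts at level $0$ with some objective value $F$. It consists of $\lceil\rho_l^3/b_0\rceil$ slow moves, then $l$ up moves, and then $l$ down moves, each down move ending with objective value $F$. Before the first down move, $f$ has fallen by at most
$$\rho_l^3+b_0+\sum_{j<l}b_j\le(1+\kappa)\rho_l^3.$$
Hence the block of level $j\le l$ added by this excursion lies in $\{f\ge F-E_j\}$, where
$$E_j=(1+\kappa)\rho_j^3+\omega(\rho_j^3).$$

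For $1\le j\le q$, let $D_j$ be the smallest of $b_0,2b_0,4b_0,\dots$ that exceeds $E_j$. Then $D_{j+1}/D_j$ is an integer and $D_j\le2E_j=O(\omega(\rho_j^3))$. Also, $D_q$ is bounded above and below by positive constants.

For $F=0,-D_1,-2D_1,\dots,-D_q+D_1$ in turn, let $l(F)$ be the largest $j\le q$ for which $F/D_j$ is an integer. Perform an excursion of height $l(F)$ from $F$, followed by $D_1/b_0$ slow moves.

*Every move is accepted.* A point at level $0$ avoids all blocks. Consider a new point at level $l\ge1$ in the excursion from $F$. Its objective value is at most $F$. It avoids all blocks of level greater than $l$, and these include all blocks of the current excursion so far.

A block of level $j\le l$ comes from an earlier excursion, starting at some $F'>F$. Both $F$ and $F'$ are multiples of $D_j$. Thus $F\le F'-D_j<F'-E_j$, and the point avoids that block as well.

*The data come from an admissible function.* The nodes $u_k$ increase strictly. We have prescribed $\varphi'(u_k)$, $\varphi''(u_k)$ and $\varphi(u_k)=f_k+\Lambda\operatorname{Im}c_k$. Set both derivatives to zero at the last node. Add a node $u_0-\rho_0$ with value $\varphi(u_0)$ and zero derivatives.

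If $x_{k+1}$ has scale $\rho$, then $[u_k,u_{k+1}]$ has length between $\rho/2$ and $2\rho$. The values at its ends differ by $O(\rho^3)$, and the first and second derivatives there are $O(\rho^2)$ and $O(\rho)$. By rescaling to $[0,1]$, the quintic Hermite interpolant satisfies
$$\varphi-\varphi(u_k)=O(\rho^3),\qquad\varphi'=O(\rho^2),\qquad\varphi''=O(\rho),\qquad\varphi'''=O(1).$$
The added interval is treated in the same way. Extend $\varphi$ by constants outside the nodes. All $f_k$ are uniformly bounded, so $\varphi$ has the required uniform bounds. The algorithm sees exactly the prescribed data and therefore follows the prescribed run.

*The run is long.* Exactly $D_q/D_j$ values of $F$ have $l(F)\ge j$, and $\sum_{j=1}^l\rho_j^3\le2\rho_l^3$. The number of slow moves is thus at least
$$\frac1{b_0}\sum_F\rho_{l(F)}^3\ge\frac{D_q}{2b_0}\sum_{j=1}^q\frac{\rho_j^3}{D_j}.$$
Since $h/\omega(h)$ is nondecreasing,
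$$\sum_{j=1}^q\frac{\rho_j^3}{\omega(\rho_j^3)}\ge\frac1{3\log B}\int_{\rho_0^3}^{\rho_q^3}\frac{dh}{\omega(h)}.$$
Put $h_*=(\bar\rho/B)^3\le\rho_q^3$. For small $\epsilon$ we have $\rho_0^3\le\epsilon\le h_*/2$, so the last integral is at least
$$J(\epsilon)-J(h_*)\ge\Big(1-\frac{J(h_*)}{J(h_*/2)}\Big)J(\epsilon).$$
As $D_j=O(\omega(\rho_j^3))$ and $b_0$ is a constant multiple of $\epsilon^{3\psi/2}$, the theorem follows. □

The same constraints show that the correction cannot be omitted.

**Proposition 5.3.** *Suppose that $w$ is replaced by $0$ in (2.5). For any parameters and all sufficiently small $\epsilon$, there is a problem satisfying Assumptions A uniformly in $\epsilon$ on which $\chi>\epsilon$ at all iterates and trial points of the first $\Omega(\epsilon^{-2})$ iterations.*

*Proof.* Fix a smooth, compactly supported $\varphi_0$ with $\varphi_0(v)=-2v$ for $|v|\le1$. Use (5.1), $x_0=(0,1)$ and $f=\varphi_0(\epsilon u)+2\kappa\operatorname{Re}c$. By (5.3), $\chi>\epsilon$ wherever $|u|\le1/\epsilon$ and $|z|\le3/2$.

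Choose $C$ with $(1-\mu)(4/C+2\kappa)<2\kappa$. Suppose that $|u_k|\le1/(2\epsilon)$ and $h_k\le C^2\epsilon^2/2$. Then $H_k=O(\epsilon)$ and $t_k=O(\sqrt\epsilon)$. For a trial $s=n_k+\rho\mathbf e$, (5.2) gives
$$c(x_k+s)=\rho^2/2+o(\rho^2+\epsilon^2), \tag{5.4}$$
uniformly as $\epsilon\to0$.

Let $h^+=h(x_k+s)$, and suppose that $h^+>C^2\epsilon^2/2$. Then $|\rho|\ge(1-o(1))C\epsilon$. Since $-g_k^Ts=2\epsilon s_u+2\kappa\operatorname{Re}c_k$, we obtain
$$p_k(\alpha)\le(4/C+2\kappa+o(1))h^+,\qquad f_k-f(x_k+s)=p_k(\alpha)-(2\kappa+o(1))h^+.$$
By the choice of $C$, (2.7) fails. If (2.6) fails, then $p_k(\alpha)\le\kappa h^+$, so both $f$ and $h$ increase and the trial does not avoid $\mathscr G_k$. In either case it is rejected.

An accepted trial thus has $h^+\le C^2\epsilon^2/2$ and, by (5.4), $s=O(\epsilon)$. A restoration reduces $h$ and moves the point by $O(\epsilon^2)$. By induction, $\Omega(\epsilon^{-2})$ iterations pass before $|u_k|$ exceeds $1/(2\epsilon)$. □

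## 6. Conclusion

Under Assumptions A, a line search filter method with one cubic subproblem per iteration can attain the optimal order of unconstrained cubic regularization, while retaining quadratic convergence at nondegenerate minimizers. For Algorithm 1, the optimal order holds exactly when $\psi=1$ and $1/\omega$ is integrable at zero, and it is lost if the correction step is removed.

Our bounds concern this variant and not the method of [14] verbatim. They do not count the work inside the boundedly many calls to Step 4.2. Exponents $\psi<1$, inequality constraints and the practical effect of a wider margin are not treated here.
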